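# Sparsity Costs Samples in Depth: Minimax Rates for Deep Dense, Sparse and Noisy Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

For one Mixture-of-Experts (MoE) layer with a linear softmax router, sparse and dense routing are known to have the same sample complexity up to logarithmic factors. We show that this equivalence fails when layers are stacked. We study residual networks with $L$ layers, $K$ affine experts per layer, linear routers of norm at most $\beta$, and $D$ bounded parameters in total. Dense routing has risk $O(D(\beta+\log n)/n)$. On the same parameter set, Top-$k$ routing with any $k<K$ and Top-$p$ routing with any $p\le 1-1/K$ have minimax risk $\Omega(DL\log K/n)$, already for a uniform scalar input. For Top-1 routing we prove an upper bound that matches up to a constant. The cost of routing is therefore the number of parameters *multiplied* by the logarithm of the number of routes. We also determine two intermediate rates up to constants. Dense routing with large router norm has risk of order $D\beta/n$, and Top-$k$ routing with logit noise of size $\eta$ has risk of order $D\log(1/\eta)/n$. The noisy upper bound holds for every routing rule and involves no Natarajan dimension. In particular, sampling one expert from the softmax gate can require fewer samples than averaging over all experts, by a factor of nearly $L$.

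## 1 INTRODUCTION

A Mixture-of-Experts layer lets an input-dependent gate decide how several predictors are combined (Jacobs et al., 1991). Large systems evaluate only a few of these experts, chosen by Top-$k$ or Top-$p$ routing (Shazeer et al., 2017; Fedus et al., 2022; Huang et al., 2024). This lowers the cost of a forward pass, but it makes the predictor discontinuous in its parameters.

Ghosh, Nguyen and Rinaldo (2026) asked what this discontinuity costs statistically. For one layer they bound the risk by the parametric rate plus a routing term, which depends on the Natarajan dimension of the selector. An oscillating gate shows that some such term is needed. For linear softmax Top-$k$ gates, however, the term is no larger than the contribution of the gating parameters. They conclude that sparsity leaves the sample complexity essentially unchanged, and they leave the routing cost of practical gates open.

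In practice the router is usually linear, but its input is produced by earlier sparse layers. We study this situation. We scale the residual branches by $1/L$, so that along any fixed route a perturbation grows by at most a constant factor. Any further dependence on depth is then due to the routers.

The minimax risk takes the form $Db/n$, where $b$ can be read as the number of bits per parameter that the routers can expose. Precise ranges are given in Section 4.4.

| Routing | Bits per parameter $b$ |
|---|---|
| Dense softmax, router norm $\beta\le L$ | $\Theta(\beta)$ |
| Top-1, any router norm | $\Theta(L\log K)$ |
| Top-$k$ and Top-$p$, any router norm | $\Omega(L\log K)$ |
| Top-$k$ with logit noise $\eta\ge K^{-L}$ | $\Theta(\log(1/\eta))$ |

**Sparse routing multiplies the sample complexity.** With bounded linear routers, dropping even one of the $K$ experts per layer raises the minimax risk from $O(D\log n/n)$ to $\Omega(DL\log K/n)$. For Top-1 routing the latter rate is exact.

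**Dense routing pays for the router norm.** In one layer, $\beta$ enters the upper bound only through a logarithm. In a deep network it enters linearly, and we prove that it must.

**Noise removes the routing cost.** Logit noise of size $1/\mathrm{poly}(n)$ restores the parametric rate for every routing rule, and our dependence on the noise level is optimal. For bounded $\beta$, a single random perturbation of the router biases has the same effect.

**Sparsity can also save samples.** At $\beta=L$, the dense network has risk $\Omega(DL/n)$. The network that draws one expert from the same softmax gates has risk $O(D\log(nD)/n)$.

## 2 RELATED WORKS

**Risk bounds for MoE.** Zhao et al. (2024) control Top-$k$ routing through the Natarajan dimension. Ghosh et al. (2026) obtain fast rates in this way and prove a lower bound for the expert term. Their hard instance keeps the gate fixed, so it does not measure the cost of routing. He et al. (2026) study when Top-$k$ gating retains the oracle guarantees of dense gating. Nguyen et al. (2026) obtain Top-$k$ density rates by counting routing patterns. Akretche et al. (2024) derive risk bounds for randomized gates that satisfy local differential privacy.

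**Deep sparse models.** Mayaki (2026) gives bounds for MoE Transformers in terms of the active parameters and a routing overhead that is linear in the depth and logarithmic in $K$. In the model studied here, Theorem 4.7 excludes a distribution-free bound of that additive form, even when all parameters are counted.

**Capacity of deep networks.** Networks with $W$ weights and depth $L$ can have VC dimension $\Omega(WL)$ (Koiran and Sontag, 1997; Bartlett et al., 1998, 2019). Our sparse lower bound uses the bit-extraction idea of these papers. Their constructions place no norm constraint on the weights. Here every layer is within $O(1/L)$ of the identity, and the dense network with the same weights has a Lipschitz constant independent of $L$. This is what yields a separation. Our Top-1 upper bound uses the path-counting argument of Goldberg and Jerrum (1995). The dense upper bound is a standard stability estimate for residual networks (cf. Marion, 2023). The dense lower bound borrows the anti-integrable limit of Aubry and Abramovici (1990).

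**Noise and capacity.** Fathollah Pour and Ashtiani (2022, 2023) show that adding noise to the hidden units reduces the capacity of deep and recurrent networks, using total variation estimates. We use a related coupling, but only the router logits are perturbed, as in noisy Top-$k$ gating (Shazeer et al., 2017). We also prove a matching lower bound in the noise level. Theorem 4.6 is a smoothed analysis in the sense of Spielman and Teng (2004).

## 3 BACKGROUND

**Notation.** Throughout, $L$ is the depth, $K\ge2$ is the number of experts per layer, and $d$ is the width. Inputs lie in the Euclidean unit ball of $\mathbb R^d$, and $\bar h=(h,1)\in\mathbb R^{d+1}$. Expert $i$ of layer $l$ has parameters
$$A_{l,i}\in\mathbb R^{d\times(d+1)},\quad \|A_{l,i}\|_F\le1,\qquad w_{l,i}\in\mathbb R^{d+1},\quad\|w_{l,i}\|\le1 .$$
The full parameter $\theta$ has $D=LK(d+1)^2$ coordinates.

A *routing rule* is a measurable map $\Gamma$ from $\mathbb R^K$ to probability vectors on $[K]$. The three standard rules are as follows, with ties broken by index.

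- *Dense* routing is the softmax.
- *Top-$k$* routing keeps the $k$ largest softmax weights and renormalizes them.
- *Top-$p$* routing keeps the fewest largest weights whose sum reaches $p\in(0,1)$ and renormalizes them.

**Definition 3.1 (Deep MoE).** Fix a router norm $\beta\ge1$ and a noise level $\eta\in[0,1]$. Starting from $h_0=x$, set
$$s_{l,i}=\beta\, w_{l,i}^\top\bar h_{l-1},\qquad g_l=\Gamma(s_l+\eta Z_l),\qquad h_l=h_{l-1}+\frac1L\sum_{i=1}^Kg_{l,i}\,A_{l,i}\bar h_{l-1}$$
for $l=1,\dots,L$. The $Z_{l,i}$ are i.i.d. standard Gaussian or i.i.d. standard Gumbel variables. The predictor $f_\theta(x)$ is the last coordinate of $\mathbb E_Zh_L$. The class of all $f_\theta$ is $\mathcal H_{\Gamma,\eta}$, and we omit $\eta$ when it is zero.

All these classes share one parameter set, and they increase with $\beta$. Since $\|\bar h_l\|\le(1+1/L)^l\sqrt2<4$, every predictor is bounded by $4$.

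## 4 ESTIMATION ERROR RATES

Sections 4.1–4.3 give upper bounds, and Section 4.4 gives the lower bounds, which are our main results. All proofs are in the supplement.

### 4.1 Dense MoE Class

**Assumption 4.1 (Data model).** We observe $n\ge2$ i.i.d. pairs with $X_t\sim\mu$ and $Y_t=f^*(X_t)+\xi_t$. Here $|f^*|\le4$, and $\xi_t\sim\mathcal N(0,\sigma^2)$ is independent of $X_t$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\sigma>0$. The letter $C$ denotes a sufficiently large absolute constant. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and define
$$\mathcal R_n(\mathcal H,\mu)=\inf_{\hat f}\sup_{f^*\in\mathcal H}\mathbb E\|\hat f-f^*\|_\mu^2,\qquad\mathcal R_n(\mathcal H)=\sup_\mu\mathcal R_n(\mathcal H,\mu).$$
Let $N_n(\mathcal H)$ be the largest covering number of $\mathcal H$, at radius $1/n$ in the maximum norm, on a set of $2n$ inputs. Put
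$$\phi(\mathcal H,n)=\frac{1+\log N_n(\mathcal H)}{n}.$$
The following inequality is of a standard type (Györfi et al., 2002, Chapter 11).

**Lemma 4.2 (Oracle inequality).** *Let $\hat f$ minimize the empirical mean squared error to within $1/n$ over a class $\mathcal H$ bounded by $4$. Then*
$$\mathbb E\|\hat f-f^*\|_\mu^2-6\inf_{f\in\mathcal H}\|f-f^*\|_\mu^2\lesssim\phi(\mathcal H,n).$$
*In particular, $\mathcal R_n(\mathcal H)\lesssim\phi(\mathcal H,n)$.*

**Theorem 4.3.** *Let $b_\beta=L\log(1+\beta/L)$, so that $b_\beta\le\beta$. Then*
$$\phi(\mathcal H_{\rm dense},n)\lesssim\frac{D\,(b_\beta+\log n)}{n}.$$

For bounded $\beta$, a deep dense MoE therefore has the parametric rate.

### 4.2 Top-1 MoE Class

Along a fixed route, a Top-1 network is a polynomial in its parameters. Counting the routes gives the next bound.

**Theorem 4.4.** *For every $\beta$,*
$$\phi(\mathcal H_{\text{Top-}1},n)\lesssim\frac{D\,(L\log K+\log n)}{n}.$$

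**Remark (The routing term).** The factor $L\log K$ is the logarithm of the number of routes. It multiplies the count of all parameters, including those of the experts, because the experts of one layer determine the input of the later routers.

### 4.3 Noisy Top-k and Top-p MoE Classes

**Theorem 4.5.** *For every routing rule $\Gamma$ and every $\eta\in(0,1]$,*
$$\phi(\mathcal H_{\Gamma,\eta},n)\lesssim\frac{D\log(nLK\beta/\eta)}{n}.$$

**Remark (No routing-complexity condition).** The proof uses only the boundedness and Lipschitz estimates of Appendix A. For one layer it therefore applies to any logits and bounded experts that are Lipschitz in their parameters. This includes the noisy version of the oscillating gate of Ghosh et al. (2026).

The noise can also be drawn once and then frozen. For $\zeta\in[-\eta,\eta]^{L\times K}$, let $f_{\theta,\zeta}$ be the deterministic network with $g_l=\Gamma(s_l+\zeta_l)$.

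**Theorem 4.6.** *Let $\Gamma$ be Top-$k$ or Top-$p$, let $\eta\in(0,1]$, and let $\zeta$ be uniform on $[-\eta,\eta]^{L\times K}$. There is an estimator, not depending on $\theta$, $\zeta$ or $\mu$, such that for all $\theta$ and $\mu$, with $f^*=f_{\theta,\zeta}$,*
$$\mathbb E_\zeta\,\mathbb E\|\hat f-f^*\|_\mu^2\lesssim\frac{D\,\big(b_\beta+\log(nLK\beta/\eta)\big)}{n}.$$

### 4.4 Minimax Lower Bounds and Optimality

Let $\mu_0$ be the law of $(X,0,\dots,0)$ with $X$ uniform on $[0,1]$. For $1\le k<K$, let $k_0=\min\{k,K-k\}$.

**Theorem 4.7 (Sparse routing).** *Let $d\ge10$, $L\ge C\log D$, $\beta\ge1$ and $1\le k<K$.*

*(i) Top-$k$ routing satisfies*
$$\mathcal R_n(\mathcal H_{\text{Top-}k},\mu_0)\gtrsim\min\Big\{\frac{k_0^2}{k^2},\ \frac{DL\log K}{n}\Big\}.$$

*(ii) The same bound holds for Top-$p$ routing with $0<p\le1-1/K$, where $k=\lceil Kp\rceil$.*

*(iii) If $\log(1/\eta)\ge C\log^2D$, then*
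$$\mathcal R_n(\mathcal H_{\text{Top-}k,\eta},\mu_0)\gtrsim\min\Big\{\frac{k_0^2}{k^2},\ \frac{D\min\{L\log K,\ \log(1/\eta)\}}{n}\Big\}.$$

The hard networks store a table of order $D$ real numbers in the experts of their early layers. The input selects one number and one of its bits. Each later group of layers then reads about $\log K$ bits of that number. No amplification is needed, because a sparse router reacts to arbitrarily small differences between logits.

A dense router does not react to such differences, so it has to amplify them. Over the whole depth it can amplify by $e^{\Theta(\beta)}$. We turn this amplification into a chaotic recurrence whose orbit spells out the stored bits.

**Theorem 4.8 (Dense routing).** *If $d\ge C\log D$ and $\min\{\beta,L\}\ge C\log^3D$, then*
$$\mathcal R_n(\mathcal H_{\rm dense})\gtrsim\min\Big\{1,\ \frac{D\min\{\beta,L\}}{n}\Big\}.$$

Combining these results with Theorems 4.3–4.5 gives rates that have no logarithmic gap.

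**Corollary 4.9.** *Let $d\ge C\log D$ and $L\ge C\log^3D$. In each case below, $\mathcal R_n\asymp Db/n$ whenever $Db\le n\le e^b$, and least squares attains this rate.*

1. *Dense routing, with $b=\beta\in[C\log^3D,\ L]$.*
2. *Top-1 routing, with $b=L\log K$ and any $\beta\ge1$.*
3. *Noisy Top-$k$ routing with $k\le K/2$ and $\beta\le1/\eta$, with $b=\log(1/\eta)\in[C\log^2D,\ L\log K]$.*

**Remark (Sparsity costs samples).** Take $\beta=1$ and $k\le K/2$. To reach a small constant risk, the dense class needs $O(D\log D)$ samples, whereas the Top-$k$ class needs $\Omega(DL\log K)$. Sparsity reduces the number of expert evaluations per sample by the factor $K/k$. Once $L\log K\gg(K/k)\log D$, a single pass over the required data therefore uses more expert evaluations in the sparse model than in the dense one.

**Remark (Sampled routing saves samples).** Top-1 routing with Gumbel noise and $\eta=1$ selects expert $i$ with probability $\mathrm{softmax}(s_l)_i$. It thus samples from the gate that the dense layer averages over. By Theorem 4.5, its mean output can be learned with risk $O(D\log(nD\beta)/n)$. By Theorem 4.8, the dense class has risk $\Omega(D\beta/n)$ for $\beta$ up to $L$.

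**Remark (Other experts).** The ReLU, GELU and SiLU activations all satisfy $\psi(t)-\psi(-t)=t$. One-hidden-layer experts of width $2d$ therefore contain the affine ones, with the same order of parameter count. The lower bounds carry over to them, and to any residual scale larger than $1/L$.

## 5 CONCLUSION

In a deep MoE, the routing rule changes the sample complexity by a multiplicative factor, even when all routers are linear and all weights are bounded. In the ranges above, this factor is $L\log K$ for Top-1 routing, $\beta$ for dense routing and $\log(1/\eta)$ for noisy Top-$k$ routing.

These are worst-case rates. Theorem 4.6 shows that the hard instances need finely tuned weights, and the dense and noisy upper bounds use the residual scale $1/L$. For noiseless Top-$k$ routing with $1<k<K$, and for noiseless Top-$p$ routing, we prove the worst-case lower bound but no matching upper bound. The softmax weights make the routing boundaries non-polynomial, so the count behind Theorem 4.4 does not apply. Whether the rate $DL\log K/n$ remains exact there is open.

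---

# Supplementary Materials

## A Perturbation Estimates

Call $\theta$ and $\theta'$ *$\delta$-close* if $\|A_{l,i}-A'_{l,i}\|_F\le\delta$ and $\|w_{l,i}-w'_{l,i}\|\le\delta$ for all $l,i$. The parameter set is a product of Euclidean unit balls. For $\delta\le1$ it therefore has a $\delta$-net of size at most $(3/\delta)^D$.

Run two $\delta$-close networks on the same input, using arbitrary probability vectors $g_l$ and $g'_l$ as gates. Let $E_l=\|h_l-h'_l\|$. Both trajectories satisfy $\|\bar h_l\|\le4$, so
$$\|s_l-s'_l\|_\infty\le\beta(E_{l-1}+4\delta),\qquad E_l\le E_{l-1}+\frac{E_{l-1}+4\delta+4\|g_l-g'_l\|_1}{L}.\tag{A.1}$$
Iterating gives two consequences. If the gates agree up to layer $l$, then
$$E_l+4\delta\le4e\delta\le11\delta.\tag{A.2}$$
If $\theta=\theta'$ and $\|g_j-g'_j\|_1\le2t$ for all $j\le l$, then
$$E_l\le8(e-1)t\le14t.\tag{A.3}$$
Finally, the derivative of the softmax in direction $v$ has entries $g_i(v_i-\langle g,v\rangle)$. Hence
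$$\|\mathrm{softmax}(s)-\mathrm{softmax}(s')\|_1\le2\|s-s'\|_\infty.\tag{A.4}$$
The same bound holds for renormalized weights on a common active set.

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 4.2

Write $N=N_n(\mathcal H)$. By clipping, we may assume that all covers take values in $[-4,4]$. We use twice that $\mathbb Ee^{\lambda W_j}\le1$ for all $j\le N$ implies $\mathbb E\max_jW_j\le\lambda^{-1}\log N$.

**Step 1: Empirical norm.** Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product. For a fixed $f\in\mathcal H$, the least-squares inequality and $\mathbb E\langle\xi,f-f^*\rangle_n=0$ give
$$\tfrac12\mathbb E\|\hat f-f^*\|_n^2\le\|f-f^*\|_\mu^2+\frac1n+\mathbb E\sup_{u\in\mathcal H}\Big\{2\langle\xi,u-f^*\rangle_n-\tfrac12\|u-f^*\|_n^2\Big\}.$$
Condition on the inputs and pass to a cover, at a cost $\lesssim1/n$. For $v\in\mathbb R^n$ and $\lambda=1/(4\sigma^2)$, we have $\mathbb E\exp\{\lambda(2\xi^\top v-\|v\|^2/2)\}=1$. The expected supremum is therefore $\lesssim\phi(\mathcal H,n)$.

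**Step 2: Population norm.** Draw an independent copy $X'_t$ of the inputs and independent uniform signs $\epsilon_t$. Put $q_t=(u-f^*)^2(X_t)$ and $q'_t=(u-f^*)^2(X'_t)$. Jensen's inequality and symmetrization give
$$\mathbb E\sup_u\big\{\|u-f^*\|_\mu^2-3\|u-f^*\|_n^2\big\}\le\frac1n\,\mathbb E\sup_u\sum_t\big[2\epsilon_t(q'_t-q_t)-(q_t+q'_t)\big].$$
Pass to a cover on the $2n$ inputs, again at a cost $\lesssim1/n$. Since $(q'_t-q_t)^2\le64(q_t+q'_t)$, the exponential moment of each sum at $\lambda=1/128$ is at most one. The right side is thus $\lesssim\phi(\mathcal H,n)$. Combining the two steps proves the lemma. ∎

### B.2 Proof of Theorem 4.3

By (A.1), (A.4) and $\beta\ge1$,
$$E_l+4\delta\le(1+9\beta/L)(E_{l-1}+4\delta).$$
Hence $\|f_\theta-f_{\theta'}\|_\infty\le4\delta(1+9\beta/L)^L\le4\delta e^{9b_\beta}$. Take a $\delta$-net with $\delta=e^{-9b_\beta}/(4n)$. ∎

### B.3 Proof of Theorem 4.4

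**Step 1: Counting routing patterns.** Fix $2n$ inputs. Consider an input, a layer $l$, a choice of experts in layers $1,\dots,l-1$, and a pair $i<j$. Along that choice, $(w_{l,i}-w_{l,j})^\top\bar h_{l-1}$ is a polynomial of degree at most $L$ in $\theta$. There are at most $m=2nK^{L+1}$ such polynomials, and their signs determine the routes of all the inputs.

By Warren's theorem, $m\ge D$ polynomials of degree at most $L$ in $D$ variables realize at most $(8eLm/D)^D$ vectors in $\{-,0,+\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995). If $m<D$ there are at most $3^D$ such vectors. In both cases there are at most $(8eLm)^D$ routing patterns.

**Step 2: Covering.** For each pattern and each point of a $1/(11n)$-net, evaluate the network with the routes prescribed by the pattern. By (A.2), the resulting vectors form a $1/n$-cover. Therefore
$$\log N_n\le D\log(16eLnK^{L+1})+D\log(33n).\qquad∎$$

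### B.4 Proof of Theorem 4.5

The Gaussian and Gumbel densities are unimodal and bounded by one. Shifting either by $t$ therefore changes it by at most $|t|$ in total variation. So the laws of $s+\eta Z_l$ and $s'+\eta Z_l$ are within total variation distance $K\|s-s'\|_\infty/\eta$.

Run two $\delta$-close networks and couple their noisy logits maximally, one layer at a time. As long as the noisy logits have agreed, so have the gates, whatever $\Gamma$ is. In that case (A.1) and (A.2) bound the next logit difference by $11\beta\delta$. The coupling thus fails with probability at most $11LK\beta\delta/\eta$, and
$$\|f_\theta-f_{\theta'}\|_\infty\le11\delta+88LK\beta\delta/\eta\le99LK\beta\delta/\eta .$$
Take a $\delta$-net with $\delta=\eta/(99nLK\beta)$. ∎

### B.5 Proof of Theorem 4.6

Let $\epsilon=\eta/(nLK^3)$. Call $s\in\mathbb R^K$ *stable* if the active set is constant on the $\ell_\infty$ ball of radius $\epsilon$ around $s$.

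**Step 1: Most logits are stable.** Let $s=s^0+\zeta_l$ with $s^0$ fixed. Some two coordinates of $s$ are within $2\epsilon$ of each other with probability at most $K^2\epsilon/\eta$. This settles Top-$k$.

For Top-$p$ and $j<K$, let $\Lambda_j(s)$ be the log-odds of the sum of the $j$ largest softmax weights. This function is $2$-Lipschitz in $\ell_\infty$. On the half-line where $s_i$ is the largest coordinate, it increases in $s_i$ at rate at least $1/K$. Conditioning on the other coordinates and summing over $i$ gives
$$\mathbb P\Big(\big|\Lambda_j(s)-\log\tfrac p{1-p}\big|\le2\epsilon\Big)\le2K^2\epsilon/\eta .$$
For both rules, $s$ is thus unstable with probability at most $3K^3\epsilon/\eta$. For a fixed input, $s_l$ depends only on $\zeta_1,\dots,\zeta_{l-1}$. All $L$ layers are therefore stable with probability at least $1-3/n$.

**Step 2: Rounding.** Let $\delta=\epsilon e^{-9b_\beta}/(5\beta)$. Round $(\theta,\zeta)$ to a fixed $\delta$-net, which has size at most $(3/\delta)^{2D}$. Consider an input on which all layers of $f_{\theta,\zeta}$ are stable.

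At layer $l$ the perturbed logits of the two networks differ by at most $\beta(E_{l-1}+5\delta)$. If their active sets agree, then (A.1) and (A.4) give
$$E_l+5\delta\le(1+9\beta/L)(E_{l-1}+5\delta).$$
By induction the logits differ by at most $\epsilon$, the active sets agree in every layer, and $E_L\le\epsilon$.

By Fubini's theorem, the squared $L^2(\mu)$ error of the rounded network has mean $\lesssim1/n$ over $\zeta$. Apply Lemma 4.2 to the finite class of rounded networks and average over $\zeta$. ∎

## C Proofs of the Lower Bounds

### C.1 Reduction to Sign Patterns

**Lemma C.1.** *Let $V\ge8$, and let $I_1,\dots,I_V$ be disjoint sets with $\mu(I_v)\ge1/(2V)$. Suppose that for every $\omega\in\{\pm1\}^V$ there is a function $f_\omega$ such that*

- *$|f_\omega|\le a_0$ holds $\mu$-almost everywhere;*
- *$\omega_vf_\omega\ge a_0/4$ on $I_v$ for every $v$;*
- *$tf_\omega\in\mathcal H$ for all $t\in[0,1]$.*

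*Then $\mathcal R_n(\mathcal H,\mu)\gtrsim\min\{a_0^2,V/n\}$.*

*Proof.* Multiply the functions by $a/a_0$, where $a^2=\min\{a_0^2,\ \sigma^2V\log2/(256n)\}$. The Varshamov–Gilbert bound gives $N+1$ sign vectors at pairwise Hamming distance at least $V/8$, with $N\ge2^{V/8}$ (Tsybakov, 2009, Lemma 2.9). The corresponding functions are $a/8$-separated in $L^2(\mu)$.

The Kullback–Leibler divergence between any two of the sample laws is at most $2na^2/\sigma^2\le\frac1{16}\log N$. Under these conditions, Fano's inequality shows that every estimator has error at least $a/16$ with probability at least $1/4$ for one of the functions (Tsybakov, 2009, Theorem 2.5). ∎

In both constructions below, the output coordinate starts at zero and is never read by a router or an expert. The third condition then follows by scaling the output rows of the experts.

### C.2 Storing a Table in the Experts

Let $R$ and $r=2^\rho$ be the largest powers of two not exceeding $LK/64$ and $d/4$, respectively. Let $P\le D$ be a power of two, to be chosen later. Put
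$$V=Rr^2P=2^\nu,\qquad\tau=\frac1{LK^2(d+1)},\qquad\varepsilon=\frac{\tau^{2\rho+2}}{r^2P}.$$
Under the hypotheses of either lower bound, $V\ge8$ and
$$DP\lesssim V\le D^2,\qquad\log(1/\varepsilon)=O(\log^2D).\tag{C.1}$$

We parse a string of $\nu$ bits as $(\gamma,\alpha,\gamma',\pi)$. Here $\gamma,\gamma'\subseteq[\rho]$, $0\le\alpha<R$ and $0\le\pi<P$. The bits of $\gamma$ are listed in increasing order and those of $\gamma'$ in decreasing order.

We call the coordinates of the state *registers*. Reserve $2r$ registers $\mathsf z_S$ and $\mathsf u_S$, indexed by $S\subseteq[\rho]$ and initially zero. Given $r\times r$ matrices $W^0,\dots,W^{R-1}$, consider the following updates.

- **(T1)** Add $\tau$ to $\mathsf z_\emptyset$.
- **(T2)** For $i=1,\dots,\rho$: if $i\in\gamma$, add $\tau\mathsf z_S$ to $\mathsf z_{S\cup\{i\}}$ for all $S\subseteq[i-1]$.
- **(T3)** Add $W^\alpha\mathsf z$ to $\mathsf u$.
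- **(T4)** For $i=\rho,\dots,1$: if $i\in\gamma'$, add $\tau\mathsf u_{S\cup\{i\}}$ to $\mathsf u_S$ for all $S\subseteq[i-1]$.

**Lemma C.2.** *Let $U(\gamma,\alpha,\gamma')$ be a table with $\|U\|_\infty\le1$. There are matrices $W^\alpha$, linear in $U$ and with entries bounded by $\tau$, such that (T1)–(T4) end with $\mathsf u_\emptyset=\varepsilon U(\gamma,\alpha,\gamma')$.*

*Proof.* After (T2) we have $\mathsf z_S=\tau^{|S|+1}\mathbb 1\{S\subseteq\gamma\}$. After (T4),
$$\mathsf u_\emptyset=\sum_{S'\subseteq\gamma'}\sum_{S\subseteq\gamma}\tau^{|S|+|S'|+1}W^\alpha_{S'S}.$$
Set this equal to $\varepsilon U$ and apply Möbius inversion in $(\gamma,\gamma')$. Each summand is then a signed sum of at most $r^2$ values of $\varepsilon U$. Hence $|W^\alpha_{S'S}|\le r^2\varepsilon\tau^{-2\rho-1}\le\tau$. ∎

### C.3 Proof of Theorem 4.7

Set
$$M=\max\{2,\lfloor K/2\rfloor\},\qquad m=\max\{1,\lfloor\tfrac12\log_2M\rfloor\},\qquad Q=2^m.$$
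Then $mQ\le M$, $M-1\ge K/5$ and $m\asymp\log K$. Fix an integer $1\le J\le L/32$, and let $P$ be the largest power of two not exceeding $mJ$. By (C.1), $V\gtrsim DJ\log K$.

Divide $[0,1]$ into $V$ equal cells, and let the sets $I_v$ be their middle halves. The index of a cell is the string of the first $\nu$ binary digits of its points, parsed as in Section C.2. Fix signs $\omega(\gamma,\alpha,\gamma',\pi)$.

**Step 1: Branches and lookups.** A *branch* consists of a linear form $t(h)$ of norm at most $2$, thresholds $\vartheta_1<\dots<\vartheta_{N-1}$ in $[0,1]$ with $N\le M$, and matrices $B_1,\dots,B_N$ with entries bounded by $2\tau$. It maps $h$ to $h+B_j\bar h$, where $j$ is the index of the interval containing $t(h)$. Its *margin* at $h$ is the distance from $t(h)$ to the nearest threshold.

A *lookup* is the same operation with any number $N$ of intervals and with entries bounded by $\tau$. We require that neither $t$ nor any $B_j$ reads a register that the lookup writes.

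A lookup is a composition of $\lceil(N-1)/(M-1)\rceil$ branches. To see this, split the thresholds into consecutive groups of size at most $M-1$. The group that separates the intervals $a,\dots,b$ adds $(B_{j'}-B_a)\bar h$, where $j'$ is $j$ clipped to $[a,b]$. The first group omits the term $-B_a$. These increments telescope to $B_j\bar h$.

**Step 2: An ideal program.** We use the input register $\mathsf x$, the registers $\mathsf z$ and $\mathsf u$, three further registers $\mathsf v,\mathsf p,\mathsf y$, and the output register. They fit because $2r+5\le d$. Let $\mathsf x\in I_v$ have binary digits $x_1,x_2,\dots$.

To *read digit $i$*, suppose that $\mathsf v=\tau\sum_{j<i}x_j2^{-j}$. Branch on $\tau\mathsf x-\mathsf v$ with threshold $\tau2^{-i}$. This identifies $x_i$. The branch adds $\tau x_i2^{-i}$ to $\mathsf v$, and it can make other updates that depend on $x_i$ at the same time.

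The program begins as follows.

1. Perform (T1). Then read the digits of $\gamma$ while performing (T2).
2. Perform (T3) by a lookup on $\tau\mathsf x-\mathsf v$, with thresholds $\tau2^{-\rho}a/R$ for $1\le a<R$. Then read the digits of $\alpha$.
3. Read the digits of $\gamma'$ while performing (T4).
4. Read the digits of $\pi$ while accumulating $\mathsf p=\varepsilon\pi$. Each increment is at most $\varepsilon P\le\tau$.

All margins so far are at least $\tau/(4V)$.

For each $(\gamma,\alpha,\gamma')$ and $j\le J$, choose $q_j\in\{0,\dots,Q-1\}$ whose $m$ bits encode the signs $\omega(\gamma,\alpha,\gamma',\pi')$ for $m(j-1)\le\pi'<mj$. Bits with $\pi'\ge P$ are zero. Define
$$U_j=\sum_{i=j}^Jq_iQ^{-i}+\tfrac12Q^{-J},\qquad\text{so that}\qquad q_jQ^{-j}<U_j<(q_j+1)Q^{-j}\le1 .$$
Use Lemma C.2 to store the table $U=U_1$. For $j=1,\dots,J$, starting from $\mathsf u_\emptyset=\varepsilon U_j$, perform two more operations.

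5. Make a lookup on $\mathsf p+\mathsf u_\emptyset=\varepsilon(\pi+U_j)$. Its thresholds are $\varepsilon mj$ and the numbers $\varepsilon(\pi'+qQ^{-j})$ for $m(j-1)\le\pi'<mj$ and $0\le q<Q$. The interval reveals whether $m(j-1)\le\pi<mj$. If so, it also reveals $\pi$ and $q_j$, and hence the sign $\omega_v$. In that case add $\tau\omega_v$ to $\mathsf y$, and otherwise do nothing.
6. Branch on $\mathsf u_\emptyset$ with thresholds $\varepsilon qQ^{-j}$ for $1\le q<Q$, and subtract $\varepsilon q_jQ^{-j}$ from $\mathsf u_\emptyset$.

The lookup in item 5 has at most $M+1$ thresholds, so it takes at most three branches. In items 5 and 6, the tested value is an odd multiple of $\varepsilon Q^{-J}/2$ and each threshold is an even multiple. All margins of the program are therefore at least
$$\Delta=\min\Big\{\frac{\tau}{4V},\ \frac{\varepsilon Q^{-J}}2\Big\},\qquad\log(1/\Delta)=O(\log^2D+J\log K).\tag{C.2}$$
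The program ends with $\mathsf y=\tau\omega_v$. It uses at most $1+\nu+\lceil5R/K\rceil+4J\le\lfloor L/2\rfloor$ branches, because $L\ge C\log D$.

**Step 3: One branch is one layer.** Given a branch, define the scores $t_j(h)=\sum_{i<j}(t(h)-\vartheta_i)$ for $j\le N$. The score of the correct interval exceeds all the others by at least the margin. As a linear form in $\bar h$, each score has norm at most $3K$, so $|t_j|\le12K$ on every trajectory.

Call an expert *on* if its score is the constant $13K$, and *off* if its score is the constant $-13K$. Such experts have zero matrices unless stated otherwise. There are two cases.

- Suppose $k\le K-N+1$. Give expert $j\le N$ the score $t_j$ and the matrix $LkB_j$. Turn $k-1$ other experts on and the rest off.
- Suppose $k>K-N+1$. Then $N\ge3$, so $K\ge2N$ and $k\ge N$. Give expert $j\le N$ the score $-t_j$ and the matrix $-LkB_j$. Turn $k-N+1$ other experts on and the remaining $K-k-1$ off. Give one of the on experts the matrix $Lk\sum_jB_j$.

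In the first case Top-$k$ selects only the correct expert among the first $N$. In the second it selects all of the first $N$ except the correct one. In both cases the average of the $k$ selected matrices is $LB_j$, where $j$ is the correct interval. The layer therefore performs the branch if the selected weights are equal. All matrices have Frobenius norm at most $LK^2\tau(d+1)=1$.

Pad the network to $\lfloor L/2\rfloor$ layers with layers whose experts are zero. Each of the last $\lceil L/2\rceil$ layers has the following experts.

- There are $k_0$ experts with score $\mathsf y$ that write the constant $+1$ to the output register.
- There are $k_0$ experts with score $-\mathsf y$ that write the constant $-1$.
- There are $k-k_0$ experts that are on, and $K-k-k_0$ that are off.

With equal weights, the output on $I_v$ is $\omega_va_1$, where
$$a_1=\frac{k_0\lceil L/2\rceil}{kL}\ge\frac{k_0}{2k}\ge\frac1{2K}.$$

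**Step 4: Softmax weights and noise.** Take the logits to be $\lambda$ times the scores, where $0<\lambda\le\Delta/(800K)$. The routers then have norm at most $1\le\beta$. Let $\mathcal E$ be the event that $|\eta Z_{l,i}|\le\lambda\Delta/8$ for all $l$ and $i$.

On $\mathcal E$, every noisy logit is at most $s_0=14K\lambda$ in absolute value, for every input. By (A.4), the selected weights are within $2s_0$ of the equal weights in $\ell_1$. Each selected weight also lies in $[e^{-2s_0}/k,\ e^{2s_0}/k]\subseteq[0.9/k,\ 1.1/k]$.

We claim that on $\mathcal E$, for inputs in $I_v$, every layer other than the padding selects the intended experts. Suppose this holds before layer $l$. By (A.3), the state is within $14s_0\le\Delta/4$ of the ideal state. The tested form thus keeps a margin of at least $\Delta/2$, and the relevant logit gaps are at least $\lambda\Delta/2$. The noise changes a gap by at most $\lambda\Delta/4$. So layer $l$ also selects the intended experts. This argument covers the output layers as well, since $|\mathsf y|=\tau\ge\Delta$ in the ideal state.

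On $\mathcal E$, each output layer selects exactly $k_0$ nonzero experts, whatever the input. The output is then at most $1.1a_1$ in absolute value on the support of $\mu_0$. On $I_v$ it has sign $\omega_v$ and absolute value at least $0.9a_1$. Outside $\mathcal E$, it is bounded by one.

Suppose now that $\mathbb P(\mathcal E^c)\le1/(20K)$, which is at most $a_1/10$. Then the mean output $f_\omega$ satisfies $|f_\omega|\le2a_1$, and $\omega_vf_\omega\ge a_1/2$ on $I_v$. Lemma C.1 with $a_0=2a_1$ gives
$$\mathcal R_n(\mathcal H_{\text{Top-}k,\eta},\mu_0)\gtrsim\min\Big\{\frac{k_0^2}{k^2},\ \frac{DJ\log K}n\Big\}.\tag{C.3}$$

**Step 5: The three statements.** If $\eta=0$, the event $\mathcal E$ is certain. Taking $J=\lfloor L/32\rfloor$ in (C.3) proves (i).

For (ii), let $k=\lceil Kp\rceil<K$. Take $\lambda$ so small that $e^{2s_0}(k-1)/K<p$. Then the $k-1$ largest softmax weights sum to less than $p$, while the $k$ largest sum to at least $k/K\ge p$. On our networks, Top-$p$ routing therefore coincides with Top-$k$ routing.

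For (iii), take $\lambda=\Delta/(800K)$. Since $\mathbb E|Z_{l,i}|\le2$, Markov's inequality gives
$$\mathbb P(\mathcal E^c)\le12800\,LK^2\eta/\Delta^2 .$$
By (C.2), this is at most $1/(20K)$ once $\log(1/\eta)\ge C'(\log^2D+J\log K)$, for an absolute constant $C'$. Choose
$$J=\Big\lfloor\min\Big\{\frac L{32},\ \frac{\log(1/\eta)}{2C'\log K}\Big\}\Big\rfloor .$$
If $C$ is large enough, then $J\ge1$ and the condition holds. Now (C.3) proves (iii). ∎

### C.4 Proof of Theorem 4.8

The class increases with $\beta$, so we may assume that $\beta\le L$. Let $P$ be the largest power of two not exceeding $\beta/10^4$. By (C.1), $V\gtrsim D\beta$.

Let $\mu$ be uniform on $\{\pm\nu^{-1/2}\}^\nu$, padded with zeros. The sets $I_v$ are its $V$ atoms, parsed as in Section C.2. Fix signs $\omega$. We use the $\nu$ input registers, which are never written, the registers $\mathsf z$ and $\mathsf u$, two further registers, and the output register. They fit because $d\ge C\log D$.

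Put $G=\beta/(8\nu)$. By hypothesis, $G$ exceeds a large constant times $\log^2D$. For a sign pattern $\chi$ on a set $I$ of input registers, define
$$\psi_\chi(x)=\frac G2\sum_{i\in I}\big(\sqrt\nu\,\chi_ix_i-1\big).$$
This function is $0$ if $x$ matches $\chi$ and at most $-G$ otherwise. As a linear form in $\bar h$, it has norm at most $G\nu=\beta/8$.

**Step 1: Loading a table exactly.** For (T1), use one layer of identical experts. Every other update $h\mapsto h+B\bar h$ in (T2)–(T4) is conditional on a pattern $\chi$ of input bits. Assign it an expert with matrix $LB$ and logit $\psi_\chi+G/2$.

Use one layer for each step of (T2) and (T4), and place up to $K-1$ values of $\alpha$ in each layer of (T3). Fill every layer with zero experts of logit $0$. This takes at most $2+\nu+L/32$ layers.

In each layer, the softmax puts mass at most $Ke^{-G/2}$ on unintended experts. Let $\varepsilon\,(TU)(\gamma,\alpha,\gamma')$ be the final value of $\mathsf u_\emptyset$. By (A.3) and (C.1),
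$$\|TU-U\|_\infty\le14Ke^{-G/2}/\varepsilon\le\tfrac12\qquad\text{whenever }\|U\|_\infty\le1 .$$
The gates depend only on $(\gamma,\alpha,\gamma')$, and the matrices $W^\alpha$ are linear in $U$. So $T$ is a linear map on tables. It is therefore invertible, with $\|T^{-1}\|_{\infty\to\infty}\le2$. By storing $T^{-1}U^*$, we obtain $\mathsf u_\emptyset=\varepsilon U^*(\gamma,\alpha,\gamma')$ *exactly*, for any table with $\|U^*\|_\infty\le1/2$.

**Step 2: A recurrence that follows any itinerary.** Define
$$F(v)=32\,[\tanh(v+5)-\tanh v+\tanh(v-5)].$$
This function is odd, and $F(4)<-22$ and $F(6)>22$. On $[-1,1]$,
$$F'\le32\,(2\operatorname{sech}^24-\operatorname{sech}^21)<-12.8 .$$
For each $c\in\{-5,0,5\}$, the values $F(c-1)$ and $F(c+1)$ therefore have opposite signs and exceed $12$ in absolute value.

Fix $(\gamma,\alpha,\gamma')$. Set $c_t=0$ for $1\le t\le P$, and $c_{P+1+\pi}=5\,\omega(\gamma,\alpha,\gamma',\pi)$ for $0\le\pi<P$. On the box $\prod_{t\le2P}[c_t-1,c_t+1]$, consider the $2P$ functions
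$$F(v_t)+v_{t-1}-v_{t+1},\qquad\text{with }v_0=v_{2P+1}=0 .$$
Since $|v_{t-1}-v_{t+1}|\le12$, the $t$-th function has opposite signs on the two faces $v_t=c_t\pm1$. By the Poincaré–Miranda theorem, the functions have a common zero. Hence there is a number $v_1$ such that the orbit
$$v_0=0,\qquad v_{t+1}=v_{t-1}+F(v_t)\tag{C.4}$$
satisfies $|v_t-c_t|\le1$ for $1\le t\le2P$.

For $t\le P$ we have $|F(v_t)|\ge12|v_t|$, and induction gives $|v_{t+1}|\ge2|v_t|$. Thus $|v_1|\le2^{1-P}\le\beta\varepsilon/8$, by (C.1) and the lower bound on $\beta$. By Step 1, we can arrange that $(\beta/4)\mathsf u_\emptyset=v_1$ for all $(\gamma,\alpha,\gamma')$ simultaneously.

**Step 3: Running the recurrence.** Call $\beta/4$ times the content of a register its *scaled value*. Consider an affine function $\varphi=v+c+\psi$. Here $v$ is the scaled value of one register, $|c|\le\beta/16$, and $\psi$ is zero or one of the $\psi_\chi$.

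Let $|b|\le1$. Give one expert the logit $2\varphi+\log(K-1)$ and the constant output $b$ in a target register that $\varphi$ does not read. Give the other $K-1$ experts the logit $0$ and the output $-b$. The router norm is at most $\beta/2+\beta/8+\beta/4+\log K\le\beta$. The layer adds exactly $(b/L)\tanh\varphi$ to the target register and leaves $\varphi$ unchanged.

Repeating this layer $\lceil128L/\beta\rceil\le129L/\beta$ times with a suitable $b$ adds $\Lambda\tanh\varphi$ to the scaled value of the target, for any prescribed $|\Lambda|\le32$. We call this a *move*.

Keep the odd-indexed terms of (C.4) as the scaled value of $\mathsf u_\emptyset$, and the even-indexed terms in a fresh register. Each step of (C.4) then takes three moves and is exact.

**Step 4: Reading the requested sign.** For each $0\le\pi'<P$, make one more move just after $v_{P+1+\pi'}$ has been computed. It adds $2\tanh(v_{P+1+\pi'}+\psi_{\pi'})$ to the scaled value $y$ of another fresh register, where $\psi_{\pi'}$ tests whether the last field of the input equals $\pi'$.

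For $\pi'\ne\pi$, this term is within $4e^{12-2G}$ of $-2$. For $\pi'=\pi$, it has sign $\omega_v$ and absolute value at least $2\tanh4$. Consequently
$$\omega_v\big(y+2(P-1)\big)\ge2\tanh4-4Pe^{12-2G}\ge1 .$$

There are at most $7P$ moves, and they use at most $903PL/\beta\le L/10$ layers. Together with Step 1, this is at most $\lfloor L/2\rfloor$ layers. Pad to that number with zero layers. Let each of the remaining $\lceil L/2\rceil$ layers add $L^{-1}\tanh(y+2(P-1))$ to the output register, which is allowed because $2P\le\beta/16$.

The resulting predictor satisfies $|f_\omega|\le1$ on the support of $\mu$, and $\omega_vf_\omega\ge\frac12\tanh1>\frac14$ on $I_v$. Lemma C.1 with $a_0=1$ and $V\gtrsim D\beta$ completes the proof. ∎
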